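# The completely bounded norm of a tensor under permutations of its modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completely bounded norm of a $t$-tensor on $\mathbb R^n$ depends on the order of its modes. We determine how much it can change under a given permutation $\pi$. For tensors with matrix entries the largest ratio is asymptotically $n^{u/2}$, where $u$ is the Ulam distance from $\pi$ to the identity. For scalar tensors it is governed by the subsequences of $\pi$ in which every point is a record. We determine it within a factor $\sqrt n$ for every $t$ and $\pi$, and asymptotically for several families. The worst permutation costs a factor $n^{t/2-\sqrt{t/2}+O(1)}$, and a random one costs $n^{t/2-(1+o(1))\sqrt t}$. These ratios measure the amplitude that a quantum algorithm loses when it has to reorder its queries.

## 1 Introduction

Let $T=(T_{i_1,\dots,i_t})$ be a real tensor with $t\ge2$ modes of size $n$. Its *completely bounded norm* is

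$$
\|T\|_{\rm cb}=\sup\Big\{\Big\|\sum_{\underline i\in[n]^t}T_{\underline i}\,U_1(i_1)\cdots U_t(i_t)\Big\|\;:\;d\in\mathbb N,\ U_k(i)\in O(d)\Big\}. \tag{1}
$$

Gribling and Laurent [GL19] expressed this norm as a semidefinite program (SDP) whose constraints run through the modes in a fixed order. A tensor thus comes with $t!$ such programs, and we ask how far apart their values can be. For $\pi\in S_t$, let $\|T\|_\pi$ be the supremum (1) with the factor $U_k(i_k)$ moved to position $\pi(k)$, and put

$$
R_\pi(n)=\max_{T\ne0}\ \|T\|_{\rm cb}/\|T\|_\pi .
$$

We define $R^{\rm mat}_\pi(n)$ in the same way for tensors whose entries are square matrices of any size, using $T_{\underline i}\otimes U_1(i_1)\cdots U_t(i_t)$ in (1).

We first describe the matrix case. If $\operatorname{lis}(\pi)$ is the length of a longest increasing subsequence of $\pi$, then

$$
R^{\rm mat}_\pi(n)=(1-o(1))\,n^{(t-\operatorname{lis}(\pi))/2},
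$$

with exact equality for infinitely many $n$ (Theorem 4.2). Asymptotics in $n$ are always for fixed $\pi$.

Scalar tensors have a different answer. Draw $\pi$ as the points $p_k=(k,\pi(k))$. Given $Q\subseteq[t]$ and $k\in Q$, call one of the four open quadrants at $p_k$ *empty* if it contains no $p_l$ with $l\in Q$. Let $w_Q(k)=2$ if two opposite quadrants are empty. Otherwise let $w_Q(k)=1$ if some quadrant is empty, and $w_Q(k)=0$ if none is. Set

$$
\ell(\pi)=\max_{Q\subseteq[t]}\sum_{k\in Q}w_Q(k),\qquad \gamma(\pi)=\frac t2-\frac{\ell(\pi)}4 .
$$

Points of weight zero can be dropped. So the maximum is attained on a *square* subpermutation, one in which every point has an empty quadrant (see [BS20]). Our main result (Theorems 3.5 and 4.4) is that

$$
(1-o(1))\,n^{\gamma(\pi)-1/2}\ \le\ R_\pi(n)\ \le\ n^{\gamma(\pi)}\qquad\text{for all $t$ and all }\pi\in S_t. \tag{2}
$$

The gap in the exponent is $1/2$ however large $t$ is. We close it for $t\le4$, for cyclic shifts and for prefix reversals, but not in general.

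A monotone subsequence of length $L$ has weight $2L$. It accounts for the elementary bound $n^{(t-L)/2}$, obtained by moving the other modes one at a time. That bound can be far off. For example, when $t\ge 3m/2$, reversing the first $m\ge2$ modes costs $n^{m/4}$, whereas the elementary bound is $n^{(m-1)/2}$ for large $t$.

One motivation comes from quantum algorithms. The work of Arunachalam, Briët and Palazuelos [ABP19] identifies tensors with $\|T\|_\pi\le1$ with amplitudes of algorithms that query $t$ inputs once each, in the order $\pi$. Such algorithms are studied in [BSW22, ESP26]. Thus $R_\pi(n)$ is the worst-case price of changing the order of the queries (Section 5).

That the order matters is classical, since (1) is the norm of the Haagerup tensor product $\ell_1^n\otimes_h\cdots\otimes_h\ell_1^n$, and this product is not commutative [Pis03]. The closest earlier result that we know is due to Briët and Palazuelos [BP19]. For $t=3$ they separate a symmetrization of (1) over all orders from the jointly completely bounded norm. We know of no earlier determination of the ratios between individual orders for general $t$.

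## 2 Preliminaries

All matrices are real, and $A^*$ is the transpose of $A$. Every square contraction is a convex combination of orthogonal matrices. After padding with zeros, we may therefore use contractions of any compatible sizes in (1), and we may insert fixed contractions between the factors. In particular,

$$
T_{\underline i}=h\,C_1(i_1)\cdots C_t(i_t)\text{ with $h>0$ and contractions }C_k(i)\quad\Longrightarrow\quad\|T\|_{\rm cb}\ge\|T\|_2^2/h, \tag{3}
$$

where $\|T\|_2$ is the Euclidean norm of the scalar tensor $T$. By transposition, reversing all modes of a scalar tensor preserves its norm. We allow modes of size less than $n$, again by padding, so both ratios are nondecreasing in $n$.

Let $\Delta_k$ act on matrices indexed by tuples by deleting the entries whose row and column differ in the index of mode $k$. We view $T$ as a column vector. The Gram matrix characterization in [GL19, Lemma 3.3] gives the following form of the SDP:

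$$
\|T\|_{\rm cb}^2=\max\big\{\langle TT^*,G_t\rangle:\ G_0=1,\ G_k\succeq0,\ \Delta_k(G_k)=G_{k-1}\otimes I_n\ \text{ for }k\in[t]\big\}. \tag{4}
$$

Here $G_k$ is the Gram matrix of the vectors $U_k(i_k)^*\cdots U_1(i_1)^*u$ for a unit vector $u$. We also use that (1) is attained with $d\le1+n^t$ [GL19, Theorem 3.2].

A *query* is a family of matrices $A(i)=V^*P(i)W$, where $V,W$ are contractions and the $P(i)$ are pairwise orthogonal projections. The following facts are immediate.

- Queries are closed under transposition, tensor products, and multiplication by contractions.
- A query satisfies $\sum_iA(i)A(i)^*\preceq I$, $\sum_iA(i)^*A(i)\preceq I$, and $\|\sum_iA(i)\otimes U(i)\|\le1$ for contractions $U(i)$.
- If $\varphi_1,\dots,\varphi_n$ is an orthonormal basis, then $(\varphi_i\varphi_i^*)_i$ and $(\varphi_i^*/\sqrt n)_i$ are queries.

A *$\pi$-factorization* of $T$ is an expression

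$$
T_{\underline i}=A_1(i_{\pi^{-1}(1)})\cdots A_t(i_{\pi^{-1}(t)}),
$$

where $A_j$ is a query of size $D_{j-1}\times D_j$. It implies $\|T\|_\pi\le1$, also when $T$ has matrix entries. The converse is the Christensen–Sinclair theorem [CS87], which Escudero Gutiérrez [Esc24] derived from SDP duality. We include such a derivation because we need the sizes.

**Lemma 2.1.** *A scalar tensor with $\|T\|_\pi\le1$ has a $\pi$-factorization with $D_0=D_t=1$ and all $D_j\le n^t$.*

*Proof.* We may take $\pi={\rm id}$. Program (4) is strictly feasible, with $G_k=I$, so its dual attains the same value. This gives positive semidefinite matrices $Y_k=\sum_iY_k(i)\otimes e_ie_i^*$, indexed by $[n]^k$, with

$$
Y_t\succeq TT^*,\qquad Y_k\succeq\sum_iY_{k+1}(i)\quad(k<t),\qquad \operatorname{Tr}Y_1\le1 .
$$

Put $Z_{k-1}=[\,Y_k(1)^{1/2}\ \cdots\ Y_k(n)^{1/2}]$ and $Z_t=T$. Let $P_k(i)$ project onto the $i$th block of columns of $Z_{k-1}$. Let $F_k$ be the matrix whose row $(\underline a,i)$ is row $\underline a$ of $Z_{k-1}P_k(i)$. Then $F_kF_k^*=Y_k\succeq Z_kZ_k^*$, so $Z_k=F_kW_k$ for a contraction $W_k$. Hence $T_{\underline i}=Z_0P_1(i_1)W_1\cdots P_t(i_t)W_t$ with $\|Z_0\|\le1$. ∎

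Consider the Kronecker product $T\otimes T'$ of two scalar $t$-tensors, whose modes are indexed by pairs. Tensoring the matrices in (1) gives $\|T\otimes T'\|_\pi\ge\|T\|_\pi\|T'\|_\pi$. Tensoring the factorizations of Lemma 2.1 gives the reverse inequality. Therefore

$$
R_\pi(nn')\ge R_\pi(n)R_\pi(n'). \tag{5}
$$

Finally, let $q$ be the order of a Hadamard matrix with columns $h_1,\dots,h_q$. The products of the $q$ cyclic shift matrices with the matrices $\operatorname{Diag}(h_b)$ are orthogonal matrices $S_1,\dots,S_{q^2}$ with $\langle S_i,S_j\rangle=q\,\delta_{ij}$. All numbers $2^a12^b$ are such orders, and the ratio of consecutive ones tends to $1$. So a lower bound $n^c$ that holds at $n=q^M$, for a fixed $M$ and all these $q$, gives the lower bound $(1-o(1))n^c$ for all $n$.

## 3 Upper bounds from the semidefinite program

We begin with the elementary bound, which will turn out to be optimal for matrix entries. We then use (4) to improve it for scalar entries.

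### 3.1 Moving one mode at a time

**Lemma 3.1.** *We have $R^{\rm mat}_\pi(n)\le n^{(t-\operatorname{lis}(\pi))/2}$.*

*Proof.* Let $F$ be a product of consecutive factors that follow $U_k(i)$. Then

$$
U_k(i)F=[\,U_k(1)\ \cdots\ U_k(n)\,]\;(I_n\otimes F)\;(e_i\otimes I).
$$

The first matrix on the right has norm $\sqrt n$ and does not depend on $i$. The last is a contraction that depends on $i$. So moving mode $k$ past $F$ costs at most a factor $\sqrt n$. The transposed identity moves a mode to the left. Moving each mode outside a longest increasing subsequence once turns the natural order into $\pi$. ∎

### 3.2 Using the empty quadrants

Let $\rho\succeq0$ be indexed by $[n]^t$, and let $\rho_J$ be its partial trace over the modes outside $J$. For $k\notin J$, let $\kappa_\rho(k|J)$ be the least $\kappa\geq0$ such that

$$
\rho_{J\cup\{k\}}\preceq\kappa\,\Delta_k(\rho_{J\cup\{k\}}).
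$$

This is a conditional version of a coherence measure from [CG16]. By Cauchy–Schwarz it is at most $n$. It is nondecreasing in $J$, because partial traces over other modes commute with $\Delta_k$.

**Lemma 3.2.** *If $\rho\succeq TT^*$, then*

$$
\|T\|_{\rm cb}^2\le\operatorname{Tr}\rho\,\prod_k\kappa_\rho(k|\{l:l<k\})\qquad\text{and}\qquad\|T\|_{\rm cb}^2\le\operatorname{Tr}\rho\,\prod_k\kappa_\rho(k|\{l:l>k\}).
$$

*Proof.* Let $(G_k)$ be feasible for (4), and put $\kappa=\kappa_\rho(k|[k-1])$. Then

$$
\langle\rho_{[k]},G_k\rangle\le\kappa\,\langle\rho_{[k]},\Delta_k(G_k)\rangle=\kappa\,\langle\rho_{[k-1]},G_{k-1}\rangle .
$$

Iterating gives the first inequality. Reversing all modes gives the second. ∎

We will construct $\rho$ from a $\pi$-factorization. Call the factorization *$K$-balanced*, where $K\ge1$, if there are numbers $0<z_j\le\min(D_{j-1},D_j)$ with

$$
\sum_iA_j(i)A_j(i)^*\preceq\frac{Kz_j}{D_{j-1}}I,\qquad\sum_iA_j(i)^*A_j(i)\preceq\frac{Kz_j}{D_j}I .
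$$

In the next two lemmas we write $w(k)=w_{[t]}(k)$ and $w=\sum_kw(k)$.

**Lemma 3.3.** *If a scalar tensor $T$ has a $K$-balanced $\pi$-factorization, then $\|T\|_{\rm cb}\le(2K+4)^{t/2}\,n^{t/2-w/4}$.*

*Proof.* **Completing each query.** Fix $j$. Write $A_j(i)=V^*P(i)W$, $D=D_{j-1}$, $D'=D_j$ and $z=z_j$. The matrices $L_i=V^*P(i)V$ and $L_i'=W^*P(i)W$ satisfy $\sum_iL_i\preceq I$ and $\sum_iL_i'\preceq I$. We add to $B_0=A_j$ finitely many families $B_1,B_2,\dots$, each vanishing for all but one value of $i$, such that

$$
\sum_{r\ge0}\sum_iB_r(i)B_r(i)^*=\frac{(K+2)z}{D}I,\qquad\sum_{r\ge0}\sum_iB_r(i)^*B_r(i)=\frac{(K+2)z}{D'}I, \tag{6}
$$

and, for every $i$,

$$
\sum_{r\ge1}B_r(i)B_r(i)^*\succeq\frac zD L_i,\qquad\sum_{r\ge1}B_r(i)^*B_r(i)\succeq\frac z{D'}L_i'. \tag{7}
$$

To do so, note that if $E,F\succeq0$ have the same trace $\tau>0$, then the matrices $B=\tau^{-1/2}E^{1/2}e_ae_b^*F^{1/2}$ satisfy $\sum_{a,b} BB^*=E$ and $\sum_{a,b} B^*B=F$. For each $i$, add such matrices at index $i$ for the two pairs

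$$
(E,F)=\Big(\frac zDL_i,\ \frac{z\operatorname{Tr}L_i}{DD'}I\Big)\qquad\text{and}\qquad(E,F)=\Big(\frac{z\operatorname{Tr}L_i'}{DD'}I,\ \frac z{D'}L_i'\Big),
$$

skipping pairs that are zero. This gives (7), and it gives (6) with $\preceq$ in place of equality. The two deficits in (6) are positive semidefinite and have the same trace. One more use of the construction, at $i=1$, removes them.

**The matrix $\rho$.** Let $T^{\underline r}$ be the tensor obtained by replacing each $A_j$ with its family $B_{r_j}$. Put $\rho=\sum_{\underline r}T^{\underline r}(T^{\underline r})^*$, so that $\rho\succeq TT^*$. For the mode $k$ in position $j=\pi(k)$, put

$$
\alpha_k=2D_{j-1}/z_j\ge1,\qquad\beta_k=2D_j/z_j\ge1 .
$$

By (6) and $D_0=D_t=1$,

$$
\operatorname{Tr}\rho=\prod_j\frac{(K+2)z_j}{D_{j-1}}=(2K+4)^t\prod_k(\alpha_k\beta_k)^{-1/2}. \tag{8}
$$

We claim that

$$
\kappa_\rho(k|\{l:\pi(l)<\pi(k)\})\le\alpha_k,\qquad\kappa_\rho(k|\{l:\pi(l)>\pi(k)\})\le\beta_k. \tag{9}
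$$

By (6), tracing out the positions after $j$ contributes a multiple of the identity. The partial trace of $\rho$ onto the first $j$ positions therefore has entries

$$
c\sum_{\underline r'}Z^{\underline r'}_{\underline a}\,M_{ii'}\,(Z^{\underline r'}_{\underline a'})^*,\qquad M_{ii'}=\sum_{r\ge0}B_r(i)B_r(i')^*.
$$

Here $c>0$, and the row vectors $Z^{\underline r'}_{\underline a}$ are the products of the first $j-1$ factors. So it suffices to bound the block matrix $M=(M_{ii'})$ by $\alpha_k$ times its block diagonal part.

Write $M=M^0+M'$, where $M^0$ is the term $r=0$. Since $WW^*\preceq I$, we have $M^0\preceq\bigoplus_iL_i$. The matrix $M'$ is block diagonal, and $M'\succeq(z/D)\bigoplus_iL_i$ by (7). Hence $M\preceq(1+D/z)M'\preceq\alpha_kM'$. As $M'$ is at most the block diagonal part of $M$, the first inequality in (9) follows. The second follows by transposition.

**The quadrants.** Let $\kappa_k^-$ and $\kappa_k^+$ be the $k$th factors of the first and second products in Lemma 3.2. If the SW quadrant at $p_k$ is empty, then $l<k$ implies $\pi(l)>\pi(k)$. Monotonicity and (9) then give $\kappa_k^-\le\beta_k$. In the same way:

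- an empty NE quadrant gives $\kappa_k^+\le\alpha_k$;
- an empty NW quadrant gives $\kappa_k^-\le\alpha_k$;
- an empty SE quadrant gives $\kappa_k^+\le\beta_k$.

Together with $\kappa_k^\pm\le n$ and $\alpha_k,\beta_k\ge1$, this yields $\kappa_k^-\kappa_k^+\le n^{2-w(k)}\alpha_k\beta_k$ in every case. Multiplying the two inequalities of Lemma 3.2 and using (8), we obtain $\|T\|_{\rm cb}^4\le(2K+4)^{2t}n^{2t-w}$. ∎

A general factorization need not be balanced. However, the directions in which balance fails span only small subspaces.

**Lemma 3.4.** *For every $\delta>0$ there is a constant $C_{t,\delta}$ such that $R_\pi(n)\le C_{t,\delta}\,n^{t/2-w/4+\delta}$.*

*Proof.* Let $n\ge2$ and $K\ge1$. Let $\Phi(m)$ be the supremum of $\|T\|_{\rm cb}$ over scalar tensors that have a $\pi$-factorization with $\prod_jD_j\le m$. Put $\Phi(m)=0$ for $m<1$.

Take such a factorization of some $T\ne0$, and put $z_j=\sum_i\|A_j(i)\|_F^2$. Since $A_j$ is a query, $0<z_j\le\min(D_{j-1},D_j)$. For $1\le j<t$, the positive semidefinite matrix

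$$
\frac{D_j}{z_j}\sum_iA_j(i)^*A_j(i)+\frac{D_j}{z_{j+1}}\sum_iA_{j+1}(i)A_{j+1}(i)^*
$$

has trace $2D_j$. Let $\Pi_j$ be its spectral projection for the eigenvalues at most $K$. Then $I-\Pi_j$ has rank at most $2D_j/K$. Set $\Pi_0=\Pi_t=1$.

The queries $\Pi_{j-1}A_j\Pi_j$ form a $K$-balanced factorization of a tensor $T'$, with the same numbers $z_j$. By telescoping, $T-T'$ is a sum of $t-1$ tensors. The $j$th of these has a $\pi$-factorization through the range of $I-\Pi_j$, with the other sizes unchanged. Lemma 3.3 therefore gives

$$
\Phi(m)\le(2K+4)^{t/2}n^{t/2-w/4}+(t-1)\,\Phi(2m/K).
$$

By Lemma 2.1, $R_\pi(n)\le\Phi(n^{t^2})$. Take $K=2n^{2\delta/t}$. The recursion then ends after a number of steps that depends only on $t$ and $\delta$. ∎

It remains to pass to a subset $Q$ and to remove the constants.

**Theorem 3.5.** *For all $n$, $t$ and $\pi\in S_t$ we have $R_\pi(n)\le n^{\gamma(\pi)}$.*

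*Proof.* Let $Q$ attain $\ell(\pi)$, and let $\sigma$ be the pattern of $\pi$ on $Q$. Choose matrices $U_k(i)$ of size $d\le1+n^t$ that attain $\|T\|_{\rm cb}$. For $k\notin Q$, take independent uniform sign vectors $\varepsilon_k\in\{\pm1\}^n$ and put $\widetilde U_k=\sum_i\varepsilon_k(i)U_k(i)$. Then $U_k(i)=\mathbb E[\varepsilon_k(i)\widetilde U_k]$.

Let $T^\varepsilon$ be the tensor with modes $Q$ obtained by contracting each mode $k\notin Q$ with $\varepsilon_k$. Substituting the expectations into (1) gives

$$
\|T\|_{\rm cb}\le\mathbb E\Big[\|T^\varepsilon\|_{\rm cb}\prod_{k\notin Q}\|\widetilde U_k\|\Big]\le R_\sigma(n)\,\|T\|_\pi\prod_{k\notin Q}\mathbb E\|\widetilde U_k\| .
$$

The second step uses $\|T^\varepsilon\|_\sigma\le\|T\|_\pi$, which follows by choosing the matrices $\varepsilon_k(i)I$ for $k\notin Q$.

For a Rademacher sum of $n$ orthogonal $d\times d$ matrices, the matrix Khintchine inequality [Tro15, Theorem 4.1.1] gives $\mathbb E\|\widetilde U_k\|\le\sqrt{2n\ln(2d)}$. Applying Lemma 3.4 to $\sigma$, we obtain $R_\pi(n)\le C'_{t,\delta}\,n^{\gamma(\pi)+2\delta}$ for every $\delta>0$. By (5), $R_\pi(n)\le R_\pi(n^N)^{1/N}$. Let $N\to\infty$ and then $\delta\to0$. ∎

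## 4 Lower bounds from tensor networks

We build tensors that are products of contractions when read from west to east, and products of scaled queries when read from south to north. The main building block is inspired by the spacetime duality between unitary and measurement circuits [IK21]. The averaging step is the usual one for random tensor networks [HNQ+16].

### 4.1 Basic construction

Fix a Hadamard order $q$. A *network* is a finite multigraph whose vertices are placed in the plane so that the two ends of every edge differ in both coordinates. Each edge thus leaves each of its ends in one of the directions NE, NW, SW, SE. Every edge carries an index in $[q]$. Every vertex $v$ carries a family of tensors $B_v(i)$ in the indices of its edges, and has one of the types in Table 1.

| type | edge directions | $B_v(i)$ | $m_v$ | $h_v$ | $c_v$ | $g_v$ |
|---|---|---|---|---|---|---|
| crossing | all four | $S_i({\rm SW},{\rm SE})\,S_i({\rm NW},{\rm NE})$ | $q^4$ | $1$ | $q$ | $q$ |
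| corner | NW, NE or SW, SE | $S_i$ | $q^3$ | $1$ | $q^{3/2}$ | $q^{1/2}$ |
| bend | NW, NE or SW, SE | $I$ | $q$ | $1$ | $q^{1/2}$ | $q^{-1/2}$ |
| bend | NE, SE or NW, SW | $I$ | $q$ | $q^{1/2}$ | $1$ | $q^{-1/2}$ |
| end | any one | $e_1$ | $1$ | $1$ | $1$ | $q^{-1/2}$ |

*Table 1. Crossings and corners have a label $i\in[q^2]$. Bends and ends have no label.*

The numbers in the table have the following meaning.

- $m_v=\sum_i\|B_v(i)\|_2^2$.
- With rows indexed by the western edges and columns by the eastern ones, $B_v(i)/h_v$ is a contraction.
- With rows indexed by the southern edges and columns by the northern ones, $(B_v(i)/c_v)_i$ is a query.
- $g_v=m_v/(h_vc_v\,q^{\deg(v)/2})$.

To check the entries, let $\varphi_i$ be the vectorization of $S_i/\sqrt q$. These vectors form an orthonormal basis of $\mathbb R^{q^2}$. A crossing is $S_i\otimes S_i$ from west to east, and $q\varphi_i\varphi_i^*$ from south to north. A corner is $S_i$ from west to east, and $\sqrt q\,\varphi_i^*$ or its transpose from south to north. The other rows are immediate.

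**Lemma 4.1.** *Suppose that every crossing and corner of a network lies at one of the points $p_k$, with at most $M$ of them at each point. Then $R_\pi(q^{2M})\ge\prod_vg_v$.*

*Proof.* Insert an independent Haar random orthogonal matrix $O$ on each edge and contract the network. The result is a tensor $T$ whose $k$th index is the tuple of labels at $p_k$. Since $\mathbb E[O_{ab}O_{a'b'}]=\delta_{aa'}\delta_{bb'}/q$, we have

$$
\mathbb E\|T\|_2^2=\prod_vm_v\,q^{-\deg(v)/2}.
$$

Fix matrices for which $\|T\|_2^2$ is at least its mean. Absorb each of them into an end of its edge. This changes neither $h_v$ nor $c_v$.

Now contract the vertices from west to east, carrying the passing edges along by identity matrices. Vertices at the same point are not adjacent, so they act together by a tensor product. This writes $T/\prod_vh_v$ as a product of contractions in the natural order. By (3), $\|T\|_{\rm cb}\ge\|T\|_2^2/\prod_vh_v$.

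Contracting from south to north instead gives a $\pi$-factorization of $T/\prod_vc_v$. So $\|T\|_\pi\le\prod_vc_v$, and the lemma follows. ∎

With matrix entries we may leave edges open, and this settles that case.

**Theorem 4.2.** *If $n=q^2$ for a Hadamard order $q$, then $R_\pi^{\rm mat}(n)=n^{(t-\operatorname{lis}(\pi))/2}$. For general $n$ this holds up to a factor $1-o(1)$.*

*Proof.* Let $b=\operatorname{lis}(\pi)$. Partition the points into $b$ decreasing subsequences, according to the length of the longest increasing subsequence that ends at each point. Put a crossing at every point. Join consecutive points of each subsequence, and attach an end on both sides of it. This uses $t+b$ edges and all the NW and SE directions.

Leave the other edges open, and regard them as running to the far southwest and the far northeast. Then $T_{\underline i}$ is a $q^t\times q^t$ matrix, with rows indexed by the SW edges and columns by the NE edges.

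As in Lemma 4.1, we can insert orthogonal matrices on the closed edges so that $\sum_{\underline i}\|T_{\underline i}\|_F^2\ge q^{4t-(t+b)}$. The sweep from south to north gives $\|T\|_\pi\le q^t$. The sweep from west to east writes $T_{\underline i}$ as a product of contractions in the natural order. Using these contractions in (1) and testing on the vectorized identity gives

$$
\|T\|_{\rm cb}\ge\Big\|\sum_{\underline i}T_{\underline i}\otimes T_{\underline i}\Big\|\ge q^{-t}\sum_{\underline i}\|T_{\underline i}\|_F^2\ge q^{2t-b}.
$$

The ratio is at least $q^{t-b}$, which matches Lemma 3.1. ∎

### 4.2 Choosing the network by linear programming

A *leg* is a pair $(k,d)$ with $k\in[t]$ and $d$ one of the four directions. We write $-d$ for the opposite direction and call the other two *adjacent* to $d$. Edges at the points $p_k$ can be completed by three kinds of *connections*.

1. An end may be attached to any leg. Its cost is $1$.
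2. If $p_l$ lies in quadrant $d$ of $p_k$, then an edge may join $(k,d)$ to $(l,-d)$. Its cost is $0$.
3. If $p_l$ lies in quadrant $d$ of $p_k$ and $d'$ is adjacent to $d$, then $(k,d)$ and $(l,d')$ may be joined through a bend, placed a small step from $p_l$ in direction $d'$. Its cost is $1$.

Consider the following linear program. It has a nonnegative variable for each connection, and three nonnegative variables at each $p_k$, one for the crossing and one for each kind of corner. The three variables at $p_k$ sum to at most $1$. For each leg, the crossing and corner variables that use it have the same sum as the connection variables that use it. We maximize

$$
2\cdot(\text{crossings})+(\text{corners})-(\text{cost of the connections}).
$$

The program is feasible and bounded. Let $\lambda$ be its value.

**Lemma 4.3.** *We have $\lambda\ge2t-\ell(\pi)-2$.*

*Proof.* The dual has a free variable $f(k,d)$ for each leg and a variable $y_k\ge0$ for each point, and it minimizes $\sum_ky_k$. For each connection, the sum of $f$ over its legs is at most its cost. With

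$$
a_k=f(k,{\rm NE})+f(k,{\rm NW}),\qquad b_k=f(k,{\rm SE})+f(k,{\rm SW}),
$$

the remaining constraints are $y_k\ge2-a_k-b_k$, $y_k\ge1-a_k$ and $y_k\ge1-b_k$. Hence

$$
2-y_k\le s_k(f):=\min(a_k,1)+\min(b_k,1).
$$

It suffices to prove $\sum_ks_k(f)\le\ell(\pi)+2$ for every $f$ that satisfies the connection constraints. The ends force $f\le1$. Raising values below $-1$ to $-1$ preserves all the constraints, so we may assume $|f|\le1$.

**Rounding.** Choose $\theta$ uniformly in $(0,1)$. Give the directions NE and SW the threshold $\theta$, and give NW and SE the threshold $1-\theta$. Replace $f(k,d)$ by its sign if its absolute value exceeds the threshold, and by $0$ otherwise.

Opposite directions are rounded by the same odd nondecreasing map, so constraints of the second kind are preserved. Values in adjacent directions are both rounded to $1$ only if their sum exceeds $1$, so constraints of the third kind are preserved too.

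If values $x,y$ in adjacent directions are rounded to $x',y'$, then $\mathbb E\min(x'+y',1)=\min(x+y,1)$. For $x,y\ge0$, both sides are the probability that $\theta<x$ or $\theta>1-y$. Otherwise neither sum exceeds $1$, and we use $\mathbb Ex'=x$ and $\mathbb Ey'=y$. Thus every $s_k$ keeps its expectation, and we may assume that $f$ takes values in $\{-1,0,1\}$.

**Integer solutions.** Let $Q=\{k:s_k(f)>0\}$. Suppose that $f(k,d)=1$ and that $p_l$ lies in quadrant $d$ of $p_k$. Then $f(l,-d)=-1$, and $f(l,d')\le0$ for both directions $d'$ adjacent to $d$. So $s_l\le a_l+b_l\le0$ and $l\notin Q$. In other words, $f(k,d)=1$ implies that quadrant $d$ at $p_k$ is empty with respect to $Q$.

Consequently, for $k\in Q$, the value $s_k=1$ requires an empty quadrant, and $s_k=2$ requires an empty northern quadrant and an empty southern quadrant. Thus $s_k\le w_Q(k)$, unless these two quadrants are both eastern or both western. That can happen only for the last and the first element of $Q$, and then $s_k\le w_Q(k)+1$. Summing over $Q$ proves the lemma. ∎

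Multiply a rational optimal solution by a common denominator $M$. At each leg, match the edges of the crossings and corners with the connections. This gives a network with $\prod_vg_v=q^{M\lambda/2}=(q^{2M})^{\lambda/4}$. Lemmas 4.1 and 4.3 now give the other half of (2).

**Theorem 4.4.** *For every $\pi\in S_t$ there is an integer $M\geq 1$ such that $R_\pi(n)\ge n^{\gamma(\pi)-1/2}$ whenever $n=q^{2M}$ for a Hadamard order $q$. In particular, $R_\pi(n)\ge(1-o(1))\,n^{\gamma(\pi)-1/2}$.*

## 5 The cost of reordering quantum queries

We interpret $R_\pi(n)$ in terms of quantum algorithms and then evaluate it for specific permutations.

### 5.1 Queries in a prescribed order

For $x\in\{\pm1\}^n$ and a query $A$, the matrix $\sum_ix(i)A(i)$ is a phase oracle for $x$ between two contractions. Contractions can be dilated to orthogonal matrices using extra workspace. So, by Lemma 2.1 and as in [ABP19], $\|T\|_\pi\le1$ holds exactly when the multilinear form $T(x_1,\dots,x_t)$ is an amplitude of an algorithm that queries $x_k$ at step $\pi(k)$.

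Every such amplitude can therefore be reproduced in the order $1,\dots,t$ after division by $R_\pi(n)$, and no smaller divisor works for all of them. This measures the loss at a fixed number of queries. Work on indefinite causal order, such as [AMP23], compares numbers of queries instead.

### 5.2 Permutations for which the upper bound is attained

Let $H$ be a Hadamard matrix of order $q$ with columns $h_j$, and consider

$$
T_{ajb}=\delta_{ab}H_{aj},\qquad T'_{ajkb}=\delta_{ab}H_{aj}H_{ak}.
$$

These equal $e_a^*\operatorname{Diag}(h_j)e_b$ and $e_a^*\operatorname{Diag}(h_j)\operatorname{Diag}(h_k)e_b$. So (3) gives $\|T\|_{\rm cb}\ge q^2$ and $\|T'\|_{\rm cb}\ge q^3$.

They also equal $h_j^*E_aE_b\mathbf 1$ and $h_j^*E_aE_bh_k$, where the projections $E_a=e_ae_a^*$ commute, $\mathbf 1$ is the all-ones vector, and $(h_j^*/q)_j$ is a query. So $T$ has norm at most $q^{3/2}$ in any order in which $j$ is first or last. Likewise $T'$ has norm at most $q^2$ in any order in which $j$ and $k$ are the two outer modes.

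Thus any three modes on which $\pi$ is not monotone support a ratio $\sqrt q$. Any four modes whose middle two are the highest and the lowest support a ratio $q$. Under Kronecker products these ratios multiply, and a mode that is used $M$ times has size $q^M$.

**Proposition 5.1.** *For each permutation in Table 2, $\gamma(\pi)$ has the stated value and $R_\pi(n)=(1-o(1))\,n^{\gamma(\pi)}$.*

| permutation | $\gamma(\pi)$ |
|---|---|
| $t\le4$, longest monotone subsequence of length $L$ | $(t-L)/2$ |
| cyclic shift by $m$, with $t\ge3$ and $1\le m<t$ | $\min(m,t-m)/2$ |
| reversal of the first $m$ modes, with $2\le m<t$ | $\min\big(m/4,\,(t-m)/2\big)$ |

*Table 2. Exact exponents for scalar tensors.*

*Proof.* Monotone subsequences show that $\gamma(\pi)$ is at most the stated value, except for the term $m/4$. For that term take $Q=[t]$: the first $m$ points have weight at least $1$ and the others have weight $2$. By Theorem 3.5 it remains to give matching lower bounds on $R_\pi(n)$.

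In the first row, the case $L=t$ is trivial, and a non-monotone triple handles $L=t-1$. The remaining permutations are $2143$, $2413$, $3142$ and $3412$, to which $T'$ applies.

A cyclic shift consists of two increasing blocks. Let $r$ be the size of the smaller one. If $r=1$, use a triple. Otherwise choose $r$ modes from each block and pair cyclically consecutive ones within each choice. Combining one pair from each block gives $r$ quadruples of pattern $3412$ that use each chosen mode twice. Hence $R_\pi(q^2)\ge q^r$.

For the prefix reversal, use all $N=\binom m2(t-m)$ triples that have exactly two modes among the first $m$. Each mode is used at most $M=\max\big((m-1)(t-m),\binom m2\big)$ times. Hence $R_\pi(q^M)\ge q^{N/2}$, and $N/(2M)$ is the stated minimum. ∎

We do not know whether the upper bound in (2) is asymptotically attained for every $\pi$.

### 5.3 The worst order and a random order

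We use two published results. Blake, Felsner, Hämäläinen and Witkowski [BFHW25] proved that, for even $m$, every permutation of length $(m^2+2m+8)/8$ has a square subpermutation of length $m$. Logan–Shepp and Vershik–Kerov [LS77, VK77] proved that $\operatorname{lis}(\pi)/\sqrt t\to2$ in probability for uniformly random $\pi$.

**Theorem 5.2.** *We have $\max_{\pi\in S_t}\gamma(\pi)=t/2-\sqrt{t/2}+O(1)$. For uniformly random $\pi\in S_t$ we have $\gamma(\pi)=t/2-(1+o(1))\sqrt t$ with probability tending to $1$ as $t\to\infty$.*

*Proof.* We must show that $\min_\pi\ell(\pi)=\sqrt{8t}+O(1)$, and that $\ell(\pi)=(4+o(1))\sqrt t$ for random $\pi$. The two cited results give the lower bounds on $\ell$.

For the upper bounds, fix $Q$, and let $W,N,E,S$ be its leftmost, highest, rightmost and lowest points. The points with a given empty quadrant form a monotone sequence. These four sequences increase from $W$ to $N$, decrease from $N$ to $E$, increase from $S$ to $E$, and decrease from $W$ to $S$. The weight of $Q$ is at most their total length.

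For the worst case, let $r=\lceil\sqrt{t/2}\,\rceil$. Choose $t$ of the $2r^2+2r+1$ integer points $(a,b)$ with $|a|+|b|\le r$. Move each to $(a-\epsilon b,\,b+\epsilon a)$, where $0<\epsilon<1/(2r)$, and let $\pi$ be the resulting pattern. Along an increasing sequence $a$ strictly increases, and along a decreasing sequence $b$ strictly decreases. The total length is therefore at most

$$
(a_N-a_W)+(b_N-b_E)+(a_E-a_S)+(b_W-b_S)+4\le4r+4=\sqrt{8t}+O(1).
$$

For the random case, generate $\pi$ from $t$ independent uniform points in the unit square, and fix a grid of mesh $\delta$. With probability tending to $1$, in every grid rectangle with sides $a,b$ all monotone sequences have length at most $(2\sqrt{ab}+\delta)\sqrt t\le(a+b+\delta)\sqrt t$. The four sequences lie in rectangles whose widths sum to at most $2$ and whose heights sum to at most $2$. Enlarging these to grid rectangles bounds the total length by $(4+20\delta)\sqrt t$. Since $\delta$ is arbitrary, the claim follows. ∎

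The jointly completely bounded norm, defined with Kronecker products in (1), is at most $\|T\|_\pi$ for every $\pi$. So each order gives an SDP upper bound on it, and hence on the entangled bias of the associated XOR game (see [GL19]). By (2) and Theorem 5.2, two of these bounds for the same game can differ by a factor $n^{t/2-\sqrt{t/2}+O(1)}$, and no larger difference is possible.
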